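\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb,mathtools,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem*{remarkn}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\muls}{\hat{\mu}_{LS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\stackrel{law}{\longrightarrow}}

\begin{document}
\title[Exceptional horizons in the Vasicek model]{The Exceptional Horizons of Berry-Ess\'{e}en Bounds for the Least Squares Estimator of the Vasicek Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Cheng gave a Berry-Ess\'{e}en bound for the least squares estimator of the mean in the mean-reverting Vasicek model. Their Gaussian noise satisfies the Chen--Zhou covariance hypothesis with index $\beta\in(1/2,1)$, and is also self-similar. We determine what remains true under the covariance hypothesis alone. Asymptotic normality can then fail under every normalization, and we give a necessary and sufficient condition for it. The failure is confined to a small set of observation horizons $T$. A nonincreasing Berry-Ess\'{e}en rate $\delta(T)$ holds for every such noise outside a set of horizons of finite Lebesgue measure if and only if
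$\int^\infty (T^{2\beta-2}/\delta(T))^{1/\beta}\,T^{-1}\dif T<\infty$.
When the mean is nonzero, we find the worst-case size of the exceptional set, up to constants, at every small error level. When $\beta\le 3/4$, we find all subsequential limit laws and construct one noise that produces all of them.
\end{abstract}
\maketitle

\section{Introduction}

The Vasicek model \cite{Vas} describes a quantity, such as a short interest rate, that is pulled back towards a long-term level. Versions with long memory are obtained by changing the driving noise.

\begin{definition}
Fix $k>0$ and $\mu\in\R$, and let $G$ be a continuous centered Gaussian process. The Vasicek model driven by $G$ is the solution of
\begin{equation}\label{sde}
\dif V_t=k(\mu-V_t)\dif t+\dif G_t,\qquad V_0=0 .
\end{equation}
It is observed on $[0,T]$, and we call $T$ the horizon.
\end{definition}

Explicitly, $V_t=m_t+X_t$, where
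\[
m_t=\mu(1-\me^{-kt}),\qquad X_t=\int_0^t\me^{-k(t-s)}\dif G_s .
\]
For fractional Brownian noise, drift estimation was studied by Hu and Nualart \cite{HN} when $\mu=0$ is known, and by Xiao and Yu \cite{XY} when $\mu$ is unknown. Chen and Zhou \cite{CZ} introduced the following larger class of noises.

\begin{hypothesis}[\cite{CZ}, Hypothesis 1.1]\label{hyp}
There are $\beta\in(\frac12,1)$, $C_\beta>0$ and $C'_\beta\ge0$ such that $R(t,s)=\E[G_tG_s]$ satisfies $R(0,t)=0$ and, for $t\ne s$ in $(0,\infty)$,
\[
\frac{\partial^2R}{\partial t\partial s}(t,s)=C_\beta|t-s|^{2\beta-2}+\Psi(t,s),\qquad |\Psi(t,s)|\le C'_\beta(ts)^{\beta-1}.
\]
\end{hypothesis}

\begin{remarkn}
As in \cite{CZ,CC}, it is understood that $R(t,s)$ is the integral of this derivative over $[0,t]\times[0,s]$.
\end{remarkn}

The moment estimator and the least squares estimator (LSE) of $\mu$ are
\[
\hat\mu=\frac1T\int_0^TV_t\dif t,\qquad
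\muls=\frac{V_T\int_0^TV_t^2\dif t-\int_0^TV_t\dif V_t\int_0^TV_t\dif t}{V_T\int_0^TV_t\dif t-T\int_0^TV_t\dif V_t}.
\]
Here $\int_0^TV_t\dif V_t$ is defined through \eqref{sde}, with $\int_0^TV_t\dif G_t$ an It\^o-Skorohod integral. Both estimators are consistent under Hypothesis~\ref{hyp} \cite{Pei}. The known speed of convergence of the LSE uses a further assumption. Let $Z$ be standard Normal and let $d_K(Y,Y')=\sup_z|\Pro(Y\le z)-\Pro(Y'\le z)|$.

\begin{theorem}[Chen and Cheng \cite{CC}]\label{known}
If $G$ satisfies Hypothesis~\ref{hyp}, is self-similar and has $\E[G_1^2]=1$, then
$d_K\bigl(kT^{1-\beta}(\muls-\mu),Z\bigr)\le CT^{-(1-\beta)/2}$.
\end{theorem}

The argument in \cite{CC} extends the ratio bound of Kim and Park \cite{KP}. Further bounds for ratios were later given by Es-Sebaiy and Alazemi \cite{EA} and by Es-Sebaiy \cite{Es}. For fractional Brownian noise, Tudor and Yoshida \cite{TY} expanded the law of a drift estimator of the Ornstein-Uhlenbeck process, and Douissi \cite{Dou} obtained the Wasserstein rate $T^{-\beta}$ for $\hat\mu$. To our knowledge, the asymptotic distribution of $\muls$ under Hypothesis~\ref{hyp} alone has not been determined.

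The results of \cite{CC} on the estimators of $k$ do not need self-similarity, so one may ask whether it can be removed from Theorem~\ref{known}. We show that it cannot be removed at all horizons, and we measure the set of horizons that must be given up. Put
\[
\sigma_T=R(T,T)^{1/2},\qquad u_T=T^{2\beta-2},\qquad
v_T=\begin{cases}T^{-1/2},&\beta<3/4,\\ (T^{-1}\log T)^{1/2},&\beta=3/4,\\ T^{2\beta-2},&\beta>3/4,\end{cases}
\]
and
\[
\Delta(T)=d_K\Bigl(\frac{kT}{\sigma_T}(\muls-\mu),Z\Bigr),\qquad
\Delta^*(T)=\inf_{a\in\R,\,b>0}d_K(\muls,a+bZ),
\]
with $\Delta(T)=1$ if $\sigma_T=0$. In the setting of Theorem~\ref{known} one has $\sigma_T=T^\beta$, so $\Delta(T)$ is the distance bounded there. Clearly $\Delta^*\le\Delta$. Our upper bounds concern $\Delta$ and our lower bounds concern $\Delta^*$, so no other deterministic centering or scaling avoids the latter.

\begin{theorem}\label{thmA}
Assume Hypothesis~\ref{hyp}. There is a constant $C$ such that, for all large $T$ with $\sigma_T>0$,
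\begin{equation}\label{upper}
\Delta(T)\le C\Bigl(\frac{u_T}{\sigma_T}+\frac{v_T^2}{\sigma_T^2}\Bigr).
\end{equation}
Moreover, along any sequence of horizons tending to infinity,
\begin{equation}\label{crit}
\Delta(T)\to0\iff\Delta^*(T)\to0\iff\sigma_T/v_T\to\infty .
\end{equation}
\end{theorem}

For $\beta<3/4$, the exact substitute for self-similarity is therefore $T\,\E[G_T^2]\to\infty$. The next two theorems are our main results. For $\delta>0$ let
\[
w(S,\delta)=\min\Bigl\{S,\Bigl(\frac{u_S}{\delta}+\frac{v_S}{\sqrt\delta}\Bigr)^{1/\beta}\Bigr\}.
\]

\begin{theorem}\label{thmB}
\textup{(a)} Assume Hypothesis~\ref{hyp}. There is a constant $C$ such that, for all large $S$ and all $\delta>0$, the set $\{T\in[S,2S]:\Delta(T)>\delta\}$ is covered by at most $C$ intervals of length $Cw(S,\delta)$.

\textup{(b)} Let $\beta\in(1/2,1)$. There are $c,\delta_0>0$, depending only on $\beta,k,\mu$, with the following property. For every sequence $\delta_n\in(0,\delta_0]$ there is a noise satisfying Hypothesis~\ref{hyp} such that, for all large $n$, the set $\{T\in[2^n,2^{n+1}]:\Delta^*(T)>\delta_n\}$ contains an interval of length
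\[
c\,w(2^n,\delta_n)\ \text{ if }\mu\ne0,\qquad c\min\{1,w(2^n,\delta_n)\}\ \text{ if }\mu=0 .
\]
This noise has $\E[G_1^2]=1$, and its constants $C_\beta,C'_\beta$ depend only on $\beta$.
\end{theorem}

\begin{theorem}\label{thmC}
Let $\beta\in(1/2,1)$ and $\mu\in\R$, and let $\delta(T)>0$ be nonincreasing for large $T$. If
\begin{equation}\label{test}
\int^\infty\Bigl(\frac{T^{2\beta-2}}{\delta(T)}\Bigr)^{1/\beta}\frac{\dif T}{T}<\infty,
\end{equation}
then every noise satisfying Hypothesis~\ref{hyp} has $\Delta(T)\le\delta(T)$ outside a set of finite Lebesgue measure, which may depend on the noise. If the integral diverges, then some noise satisfying Hypothesis~\ref{hyp} has $\Delta^*(T)/\delta(T)\to\infty$ as $T\to\infty$ in a set of infinite Lebesgue measure.
\end{theorem}

Thus the rate $T^{-(2-2\beta)}(\log T)^p$ is valid in this sense exactly when $p>\beta$. The optimal exponent $2-2\beta$ is four times the exponent in Theorem~\ref{known}.

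Next we describe what happens at the exceptional horizons. Let
\[
\alpha=C_\beta\Gamma(2\beta-1)k^{-2\beta},\qquad
\kappa^2=\begin{cases}\frac{4\beta-1}{k}\bigl(1-\frac1{\cos2\pi\beta}\bigr),&\beta<3/4,\\[2pt] \frac4{\pi k},&\beta=3/4.\end{cases}
\]
For $\theta\in[0,\pi/2]$ and $r\in[-1,1]$ put
\[
L_{\theta,r}=Z_1\cos\theta+(\mu+\sqrt\alpha\,Z_2)Z_3\sin\theta ,
\]
where $Z_1,Z_2,Z_3$ are jointly Gaussian standard Normal variables, $\E[Z_1Z_2]=r$, and $Z_3$ is independent of $(Z_1,Z_2)$.

\begin{theorem}\label{thmD}
\textup{(a)} Let $\beta\in(1/2,3/4]$. Under Hypothesis~\ref{hyp}, every sequence of horizons tending to infinity has a subsequence along which
\begin{equation}\label{limit}
\frac{kT(\muls-\mu)}{(\sigma_T^2+\kappa^2v_T^2)^{1/2}}\law L_{\theta,r}
\end{equation}
for some $(\theta,r)$. There is a noise satisfying Hypothesis~\ref{hyp} for which every $(\theta,r)$ occurs.

\textup{(b)} For every $\beta\in(1/2,1)$ there is a noise satisfying Hypothesis~\ref{hyp}, with $\E[G_1^2]=1$ and $(G_{2t})_{t\ge0}\stackrel{law}{=}(2^\beta G_t)_{t\ge0}$, such that $\liminf_n\Delta^*(3\cdot2^n)>0$. If $\beta<3/4$, then along these horizons
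\[
T^{3/2}(\muls-\mu)\law\frac\kappa k(\mu+\sqrt\alpha\,Z_2)Z_3 .
\]
\end{theorem}

So even self-similarity under doubling of time does not give a central limit theorem. The reason is that the triple Wiener-It\^o integral in the numerator of $\muls-\mu$, which is a remainder in \cite{CC}, enters the leading term when $\sigma_T$ is small.

\begin{remarkn}
If $\sigma_T\ge cT^\beta$, then \eqref{upper} gives the rate $T^{\beta-2}$ at all large horizons. This covers Theorem~\ref{known}. It also covers every noise with $C'_\beta<\beta C_\beta/(2\beta-1)$, so our examples necessarily have a larger $C'_\beta$. The results do not depend on the use of the Skorohod integral: Proposition~\ref{plug} gives them for an estimator computed from the observed path.
\end{remarkn}

Several of our tools are borrowed. Treating $\Psi$ as a perturbation of the fractional kernel is the method of \cite{CZ}, and the central limit theorem in Lemma~\ref{lemA}(a) is essentially in \cite{CZ} when $\beta<3/4$. Lemma~\ref{perturb} is an elementary form of the familiar expansion of a perturbed Gaussian law (see, e.g., \cite{Yos}). Lower bounds through test functions that isolate the third and fourth cumulants appear in \cite{BBNP}. Our noises are built by pinning, as for Gaussian bridges \cite{GSV}.

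\section{Preliminary}

Unless stated otherwise, the positive constants $C,c,T_0$ and those in $O(\cdot)$ depend only on $\beta,C_\beta,C'_\beta,k,\mu$, and $T\ge T_0$. We often use
\begin{equation}\label{uv}
u_T\le v_T,\qquad T^{-1}\le v_T^2\le CT^{-c}u_T .
\end{equation}
We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\|\cdot\|=\|\cdot\|_2$. The standard Normal distribution function and density are $\Phi$ and $\phi$.

We recall some facts on Wiener chaos from \cite[Chapter 2]{NP}. Let $\mathcal H_j$ be the $j$-th chaos of $G$, $I_j$ the $j$-th multiple integral and $H_j$ the $j$-th monic Hermite polynomial. We identify the Hilbert space of $G$ with $\mathcal H_1$, and call $N\in\mathcal H_1$ a \emph{unit Gaussian} if $\|N\|=1$. For $\xi_1,\dots,\xi_j\in\mathcal H_1$,
\begin{equation}\label{cond}
\E\bigl[I_j(\xi_1\otimes\dots\otimes\xi_j)\mid N\bigr]=H_j(N)\prod_{i=1}^j\E[\xi_iN].
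\end{equation}
On $\mathcal P_d=\bigoplus_{j\le d}\mathcal H_j$, hypercontractivity gives $\|Y\|_p\le C_{p,d}\|Y\|$. Together with H\"older's inequality, this is used without comment to bound products.

The first lemma shows that a perturbation with small conditional mean only matters at second order.

\begin{lemma}\label{perturb}
If $N$ is a unit Gaussian and $Y\in\mathcal P_d$, then
\[
d_K(N+Y,Z)\le C_d\bigl(\|\E[Y\mid N]\|+\|Y\|^2\bigr).
\]
\end{lemma}

\begin{proof}
In this proof constants depend only on $d$. First let $p=\sum_{j\le d}c_jH_j$ be deterministic, with $\ell=\sum|c_j|>0$. We claim that
\begin{equation}\label{det}
\sup_z\bigl|\Pro(N+p(N)\le z)-\Phi(z)+p(z)\phi(z)\bigr|\le C\ell^2 .
\end{equation}
Since $|p\phi|\le C\ell$, we may assume that $\ell$ is small. Put $\Lambda=\ell^{-1/(2d+2)}$. We have $|p(x)|+|p'(x)|\le C\ell(1+|x|)^d$, which is at most $1/(2\Lambda)$ on $[-2\Lambda,2\Lambda]$. Hence $x+p(x)$ increases on that interval and takes each value $z\in[-\Lambda,\Lambda]$ at one point $x_z$ of it, with $|x_z-z|\le1/(2\Lambda)$. From $x_z-z=-p(x_z)$ we get
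\[
|x_z-z|\le C\ell(1+|z|)^d,\qquad |x_z-z+p(z)|\le C\ell^2(1+|z|)^{2d}.
\]
Between $z$ and $x_z$ we have $\phi\le\me\,\phi(z)$. Taylor's formula therefore gives $\Phi(x_z)=\Phi(z)-p(z)\phi(z)+O(\ell^2)$. Also $\Pro(N+p(N)\le z)$ differs from $\Phi(x_z)$ by at most $\Pro(|N|>2\Lambda)\le C\ell^2$. This proves \eqref{det} for $|z|\le\Lambda$. For $|z|>\Lambda$ it follows by monotonicity of distribution functions, because $1-\Phi(\Lambda)$ and $\sup_{|z|\ge\Lambda}|p(z)|\phi(z)$ are $O(\ell^2)$.

In general $Y=\sum_{j\le d}c_jH_j(N)$, where the random vector $(c_j)$ is independent of $N$ and $\sum j!\,\E[c_j^2]=\|Y\|^2$. Apply \eqref{det} given $(c_j)$ and take expectations. The lemma follows, since $\E[Y\mid N]=\sum\E[c_j]H_j(N)$.
\end{proof}

Let $\gamma(t,s)=\E[X_tX_s]$, let $K_T$ be the operator on $L^2[0,T]$ with kernel $\gamma$, and put
\[
\tau_T=k\int_0^T\gamma(t,t)\dif t+\tfrac12\gamma(T,T).
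\]

\begin{lemma}\label{cov}
\textup{(a)} $\sigma_T\le CT^\beta$, and there is a constant $\eta_0\in(0,1]$ such that $\|G_t-G_s\|\ge c(t-s)^\beta$ whenever $0<s\le t\le(1+\eta_0)s$.

\textup{(b)} $\sup_t\|X_t\|\le C$, $\|X_T\|^2=\alpha+O(u_T)$ and $\tau_T=k\alpha T(1+O(u_T))$.

\textup{(c)} $\|K_T\|_{op}\le CTu_T$ and $\|K_T\|_{HS}\le CTv_T$. If $\beta\le3/4$, then $\sqrt2\|K_T\|_{HS}/(\alpha Tv_T)\to\kappa$, uniformly over noises with given $\beta,C_\beta,C'_\beta$.
\end{lemma}

\begin{proof}
Integrating the kernel in Hypothesis~\ref{hyp} gives $\sigma_T\le CT^\beta$ and
\[
\|G_t-G_s\|^2\ge\frac{C_\beta}{\beta(2\beta-1)}(t-s)^{2\beta}-C'_\beta s^{2\beta-2}(t-s)^2,
\]
which proves (a). The covariance of the stationary fractional Ornstein-Uhlenbeck process is
\begin{align*}
\gamma_0(t-s)&=C_\beta\int_{-\infty}^t\int_{-\infty}^s\me^{-k(t-a)-k(s-b)}|a-b|^{2\beta-2}\dif b\dif a\\
&=\frac{C_\beta}{2k}\int_\R\me^{-k|x|}|t-s-x|^{2\beta-2}\dif x .
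\end{align*}
It is bounded, $\gamma_0(0)=\alpha$, and $\gamma_0(t)\sim C_\beta k^{-2}|t|^{2\beta-2}$ at infinity. The part of the double integral where $a<0$ or $b<0$ is at most $\me^{-kt}\gamma_0(s)+\me^{-ks}\gamma_0(t)$. The contribution of $\Psi$ to $\gamma$ is controlled by $\int_0^t\me^{-k(t-a)}a^{\beta-1}\dif a\le C(1+t)^{\beta-1}$. Hence
\[
|\gamma(t,s)-\gamma_0(t-s)|\le C(1+t)^{\beta-1}(1+s)^{\beta-1}.
\]
This proves (b). The right side has norm $O(Tu_T)$ in $L^2([0,T]^2)$, and $\int_{-T}^T\gamma_0\le CTu_T$. This bounds the operator norm. Finally,
\[
\iint_{[0,T]^2}\gamma_0(t-s)^2\dif t\dif s=2\int_0^T(T-x)\gamma_0(x)^2\dif x\le C(Tv_T)^2 .
\]
This integral is asymptotic to $T\int_\R\gamma_0^2$ if $\beta<3/4$, and to $2C_\beta^2k^{-4}T\log T$ if $\beta=3/4$. In both cases $u_T=o(v_T)$, so the limit in (c) exists and is uniform. Its value for $\beta<3/4$ follows from Plancherel's formula, because the Fourier transform of $\gamma_0$ is proportional to $|x|^{1-2\beta}/(k^2+x^2)$.
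\end{proof}

The main correction to the LSE involves the variable $A_T$ and the bilinear form $q$ on $\mathcal H_1$ defined by
\[
A_T=\frac k{\tau_T}\int_0^T(X_t^2-\E X_t^2)\dif t,\qquad
q(\xi,\xi')=\frac k{\tau_T}\int_0^T\E[X_t\xi]\,\E[X_t\xi']\dif t .
\]
We write $q(\xi)=q(\xi,\xi)$.

\begin{lemma}\label{lemA}
Let $N$ be a unit Gaussian and $\rho=\E[X_TN]$.
\begin{itemize}
\item[(a)] $|q(\xi,\xi')|\le Cu_T\|\xi\|\|\xi'\|$ and $\|A_T\|\le Cv_T$. If $\beta\le3/4$, then $\|A_T\|\ge cv_T$ and $A_T/(\kappa v_T)\law Z$.
\item[(b)] $\E[V_TA_T\mid N]=q(N)\bigl(m_TH_2(N)+\rho H_3(N)\bigr)+2q(X_T,N)N$.
\item[(c)] There is $A'_T\in\mathcal H_2$, independent of $(N,X_T)$, with $\|A_T-A'_T\|\le Cu_T$.
\item[(d)] For $0\le a<b\le T$, $\ q(N)\ge cT^{-2}\bigl(\E[(G_b-G_a)N]-C\bigr)_+^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $A_T=I_2(f)$, where $f=\frac k{\tau_T}\int_0^TX_t\otimes X_t\dif t$ is the operator of the form $q$. Its nonzero eigenvalues $\omega_j$ are those of $kK_T/\tau_T$. Thus $A_T=\sum\omega_j(\zeta_j^2-1)$ with independent unit Gaussians $\zeta_j$, and Lemma~\ref{cov} gives the bounds in (a). If $\beta\le3/4$, then $\|A_T\|/v_T\to\kappa$ and $\max\omega_j=o(v_T)$, so Lyapunov's theorem gives the convergence.

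For (b), apply \eqref{cond} to $A_T$ and to the product formula
\[
X_T(X_t^2-\E X_t^2)=I_3(X_T\otimes X_t\otimes X_t)+2\gamma(t,T)X_t .
\]
For (c), let $\Pi$ be the projection onto the span of $N$ and $X_T$, and take $A'_T=I_2((1-\Pi)f(1-\Pi))$. The kernel of $A_T-A_T'$ is $\Pi f+(1-\Pi)f\Pi$, which has rank at most $4$ and operator norm $O(u_T)$. For (d), multiply $k\int_a^bX_t\dif t=G_b-G_a-X_b+X_a$ by $N$, take expectations, and use the Cauchy-Schwarz inequality on $[a,b]$.
\end{proof}

\section{Berry-Ess\'{e}en upper bounds without self-similarity}

We first rewrite the LSE with a remainder that stays negligible when $\sigma_T$ is small. Put $e_T=v_T^2+\sigma_T^2/T^2$. By \eqref{uv} and Lemma~\ref{cov}(a),
\begin{equation}\label{eT}
T^{-2}\sigma_T\le e_T\le Cu_T,\qquad e_T=o(\sigma_T+v_T).
\end{equation}

\begin{proposition}\label{expand}
Under Hypothesis~\ref{hyp},
\begin{equation}\label{main}
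kT(\muls-\mu)=G_T+V_TA_T+\mathcal R_T ,
\end{equation}
where $|\mathcal R_T|\le P_T$ outside an event of probability $O(T^{-2})$, for some nonnegative $P_T\in\mathcal P_{10}$ with $\|P_T\|\le Ce_T$.
\end{proposition}

\begin{proof}
Let
\[
Q_T=\int_0^TV_t^2\dif t-T\hat\mu^2,\qquad D_T=V_T\hat\mu-\int_0^TV_t\dif V_t,\qquad U_T=kQ_T-D_T .
\]
The definition of the LSE reads $\muls=\hat\mu+V_TQ_T/(TD_T)$, and \eqref{sde} gives
\begin{equation}\label{mean}
kT(\hat\mu-\mu)=G_T-V_T .
\end{equation}
Therefore $kT(\muls-\mu)=G_T+V_TU_T/D_T$.

The Skorohod integral $J_T=\int_0^TX_t\dif G_t$ is the double integral over $[0,T]^2$ of
\[
\tfrac12\me^{-k|t-s|}=k\int_{t\vee s}^T\me^{-k(x-t)}\me^{-k(x-s)}\dif x+\tfrac12\me^{-k(T-t)}\me^{-k(T-s)} .
\]
Hence
\[
J_T=\tau_TA_T+\tfrac12(X_T^2-\E X_T^2)=k\int_0^TX_t^2\dif t+\tfrac12X_T^2-\tau_T .
\]
Also $k(\mu-V_t)=m'_t-kX_t$ and $\int_0^Tm_t\dif G_t=m_TX_T+\int_0^T(km_t-m'_t)X_t\dif t$. Adding the terms gives $\int_0^TV_t\dif V_t=\frac12V_T^2-\tau_T$. Thus
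\[
D_T=\tau_T(1+\Theta_T),\qquad \Theta_T=(V_T\hat\mu-\tfrac12V_T^2)/\tau_T\in\mathcal P_2,\qquad\|\Theta_T\|\le C/T .
\]
In particular $D_T$ is a nonzero polynomial in a Gaussian vector, so $D_T\ne0$ a.s. Next, by \eqref{sde} and \eqref{mean},
\[
U_T=\int_0^TV_t\dif G_t-\hat\mu G_T=J_T-\mu\int_0^T\me^{-kt}\dif G_t-\frac{G_T(G_T-V_T)}{kT}.
\]
The Wiener integral on the right has bounded norm by Hypothesis~\ref{hyp}, so
\begin{equation}\label{UA}
\|U_T/\tau_T-A_T\|\le C(T^{-1}+\sigma_T^2T^{-2})\le Ce_T .
\end{equation}
Put $Y_1=V_T(U_T/\tau_T-A_T)$ and $Y_2=2V_T\Theta_TU_T/\tau_T$. Both lie in $\mathcal P_5$ and have norm $O(e_T)$. The event $|\Theta_T|>1/2$ has probability $O(T^{-2})$. Outside it,
\[
|\mathcal R_T|=|V_T|\,|U_T/D_T-A_T|\le|Y_1|+|Y_2|\le e_T+\frac{Y_1^2+Y_2^2}{2e_T}=:P_T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of formula \eqref{upper}]
Let $N=G_T/\sigma_T$ and $Y_\pm=(V_TA_T\pm P_T)/\sigma_T$. Outside an event of probability $O(T^{-2})$, the variable $kT(\muls-\mu)/\sigma_T$ lies between $N+Y_-$ and $N+Y_+$. So $\Delta(T)\le\max_\pm d_K(N+Y_\pm,Z)+CT^{-2}$. Lemma~\ref{lemA}(a),(b) and \eqref{eT} give
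\[
\|\E[Y_\pm\mid N]\|\le Cu_T/\sigma_T,\qquad\|Y_\pm\|\le Cv_T/\sigma_T,\qquad T^{-2}\le Cu_T/\sigma_T .
\]
Lemma~\ref{perturb} completes the proof.
\end{proof}

The variance of $G$ cannot be small on a long interval, and this limits the exceptional set.

\begin{proof}[Proof of Theorem~\ref{thmB}(a)]
Let $T\in[S,2S]$ and $\Delta(T)>\delta$. By \eqref{upper}, $\sigma_T\le\eps:=C(u_S/\delta+v_S/\sqrt\delta)$. Divide $[S,2S]$ into $\lceil1/\eta_0\rceil$ equal intervals. If two such horizons $T<T'$ lie in the same interval, Lemma~\ref{cov}(a) gives
\[
c(T'-T)^\beta\le\|G_{T'}-G_T\|\le2\eps .
\]
Since also $T'-T\le S$, we get $T'-T\le Cw(S,\delta)$.
\end{proof}

\section{Berry-Ess\'{e}en lower bounds for pinned noises}

We begin with a lower bound that holds for every noise. Put
\[
\lambda_T(\eps)=u_T/\eps+v_T^2/\eps^2 .
\]

\begin{proposition}\label{lower}
Assume Hypothesis~\ref{hyp} and $\sigma_T>0$. Let $N=G_T/\sigma_T$, $\rho=\E[X_TN]$, $\lambda=\lambda_T(\sigma_T)$ and
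\[
M_3=m_T\Bigl(\frac{q(N)}{\sigma_T}+\frac{\rho\|A_T\|^2}{\sigma_T^2}\Bigr),\qquad
M_4=\rho\Bigl(\frac{q(N)}{\sigma_T}+\frac{\rho\|A_T\|^2}{2\sigma_T^2}\Bigr).
\]
If $\lambda$ is below a suitable positive constant, then
\[
\Delta^*(T)\ge c\max\{|M_3|,|M_4|\}-C\bigl(\lambda^{3/2}+e_T/\sigma_T\bigr).
\]
\end{proposition}

\begin{proof}
For $g\in C_c^\infty(\R)$ let $g_j=\E[g(Z)H_j(Z)]$. Integration by parts gives $\E[g^{(i)}(Z)H_j(Z)]=g_{i+j}$. The functionals $g\mapsto g_j$ are linearly independent. We may therefore fix two functions for which $(g_1,g_2,g_3,g_4)$ equals $(0,0,1,0)$ and $(0,0,0,1)$. Let $g$ be either of them.

Put $W=kT(\muls-\mu)/\sigma_T$ and $Y=V_TA_T/\sigma_T$, so that $\E|Y|^3\le C\lambda^{3/2}$. By Proposition~\ref{expand}, \eqref{eT} and Taylor's formula,
\[
\E g(W)-\E g(Z)=\E[g'(N)Y]+\tfrac12\E[g''(N)Y^2]+O(\lambda^{3/2}+e_T/\sigma_T).
\]
Lemma~\ref{lemA}(b) gives $\E[g'(N)Y]=q(N)(m_Tg_3+\rho g_4)/\sigma_T$. Lemma~\ref{lemA}(c) gives
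\[
\E[g''(N)Y^2]=\sigma_T^{-2}\|A_T\|^2\,\E[g''(N)V_T^2]+O(u_Tv_T/\sigma_T^2),
\]
and $u_Tv_T/\sigma_T^2\le\lambda^{3/2}$. Since $\E[V_T^2\mid N]=\E V_T^2+2m_T\rho N+\rho^2H_2(N)$, we have $\E[g''(N)V_T^2]=2m_T\rho g_3+\rho^2g_4$. Altogether,
\begin{equation}\label{gW}
\E g(W)-\E g(Z)=g_3M_3+g_4M_4+O(\lambda^{3/2}+e_T/\sigma_T).
\end{equation}

Now $\Delta^*(T)$ is the infimum of $d_K(W,a+bZ)$ over those $(a,b)$ for which this distance is at most $\Delta(T)$. For such a pair, \eqref{upper} gives $d_K(Z,a+bZ)\le C\lambda$. Evaluating the distribution functions at $a$ and at $a+b$ shows that $|\Phi(a)-\Phi(0)|+|\Phi(a+b)-\Phi(1)|\le C\lambda$. Hence $|a|+|b-1|\le C\lambda$ when $\lambda$ is small. As $g_1=g_2=0$, it follows that $\E g(a+bZ)=\E g(Z)+O(\lambda^2)$. We conclude from \eqref{gW} and
\[
|\E g(W)-\E g(a+bZ)|\le\|g'\|_{L^1(\R)}\,d_K(W,a+bZ).\qedhere
\]
\end{proof}

We now construct the noises. Let $B$ be a standard fractional Brownian motion with Hurst index $\beta$, let $X^B_t=\int_0^t\me^{-k(t-s)}\dif B_s$, and let $\zeta$ be a standard Normal variable independent of $B$. Put $t_n=\frac32\cdot2^n$ and $l_n=\frac14\cdot2^n$. Fix $\chi\in C_c^\infty((1,2))$ with $\chi=1$ on $[\frac54,\frac74]$. The next lemma shows that Hypothesis~\ref{hyp} allows us to prescribe the noise at every $t_n$.

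\begin{lemma}\label{pin}
For $n\in\mathbb Z$ let $\xi_n=\int_0^{t_n}h_n(s)\dif B_s+b_n\zeta$, where $h_n$ and $b_n$ are deterministic, $|h_n|\le M$ and $|b_n|\le Mt_n^\beta$. Then
\begin{equation}\label{pinned}
G_t=B_t+\sum_{n\in\mathbb Z}\chi(2^{-n}t)(\xi_n-B_{t_n})
\end{equation}
satisfies Hypothesis~\ref{hyp}, with $C_\beta=\beta(2\beta-1)$ and $C'_\beta$ depending only on $\beta$ and $M$. Moreover $\E[G_1^2]=1$, $\|X_T-X^B_T\|\le C_{\beta,k,M}T^{\beta-1}$, and
\begin{equation}\label{plateau}
G_t=\xi_n+B_t-B_{t_n}\qquad\text{for }|t-t_n|\le l_n .
\end{equation}
\end{lemma}

\begin{proof}
Here $C$ depends only on $\beta$ and $M$. The summands have disjoint supports, which gives \eqref{plateau} and $G_1=B_1$. For $s\in[2^n,2^{n+1}]$ let $Y_s=2^{-n}\chi'(2^{-n}s)(\xi_n-B_{t_n})$. Then $\|Y_s\|\le Cs^{\beta-1}$ and $G_t=B_t+\int_0^tY_s\dif s$. This proves that $G$ is continuous, and it bounds $X_T-X_T^B=\int_0^T\me^{-k(T-s)}Y_s\dif s$.

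For the same $s$ we have $\E[Y_sB_t]=\int_0^t\psi(s,a)\dif a$, where
\[
\psi(s,a)=C_\beta2^{-n}\chi'(2^{-n}s)\int_0^{t_n}(h_n(b)-1)|a-b|^{2\beta-2}\dif b .
\]
The last integral is bounded in absolute value by $Ct_n^{2\beta-1}$ if $a\le2t_n$, and by $Ct_na^{2\beta-2}$ if $a>2t_n$. Both bounds are at most $Ct_n^\beta a^{\beta-1}$. So $|\psi(s,a)|\le C(sa)^{\beta-1}$. Hypothesis~\ref{hyp} therefore holds with the continuous function $\Psi(s,a)=\psi(s,a)+\psi(a,s)+\E[Y_sY_a]$.
\end{proof}

To make $M_3$ or $M_4$ large, we choose $G_{t_n}$ small but strongly correlated with a long increment of $B$. This forces $q(N)$ to have its largest possible order. A short increment is added to keep $\rho$ away from zero.

\begin{proof}[Proof of Theorem~\ref{thmB}(b)]
\emph{Step 1: the noise.} For $n\ge2$ let $0<\eps_n\le2^{n\beta}$ be numbers to be chosen, and put
\[
\tilde N_n=l_n^{-\beta}(B_{t_n}-B_{t_n-l_n})+\mathbf 1_{\{\eps_n\le1\}}(B_{t_n}-B_{t_n-1}),\qquad N_n=\tilde N_n/\|\tilde N_n\| .
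\]
Increments of $B$ are positively correlated, so $1\le\|\tilde N_n\|\le2$. Define $G$ by \eqref{pinned}, with $\xi_n=\eps_nN_n$ for $n\ge2$ and $\xi_n=0$ otherwise. Lemma~\ref{pin} applies with $M=5$. Hence the constants below, and the meaning of ``large $n$'', do not depend on $(\eps_n)$.

Fix $\eta\in(0,\frac18]$ with $2\eta\sup_t\|X_t^B\|\le\frac14\me^{-2k}$, and let
\[
\mathcal I_n=[t_n,\;t_n+(\eta\eps_n)^{1/\beta}]\subset[t_n,t_n+l_n].
\]
Let $T\in\mathcal I_n$, and use the notation of Proposition~\ref{lower}. By \eqref{plateau}, $\|G_T-\eps_nN_n\|\le\eta\eps_n$. Thus
\[
\eps_n/2\le\sigma_T\le2\eps_n,\qquad\|N-N_n\|\le2\eta .
\]

\emph{Step 2: the lower bound on $\mathcal I_n$.} Let $n$ be large and suppose $\lambda\le1$. By \eqref{plateau},
\[
\E[(G_{t_n}-G_{t_n-l_n})N]\ge(\tfrac12-2\eta)l_n^\beta\ge\tfrac14l_n^\beta .
\]
Lemma~\ref{lemA}(d) then gives $q(N)\ge cu_T$.

Suppose first that $\eps_n\le1$. Then $T\le t_n+1$, and positivity of the fractional kernel gives $\E[X_T^BN_n]\ge\frac12\me^{-2k}$. Hence $\rho\ge\frac14\me^{-2k}-CT^{\beta-1}\ge c$, and both terms of $M_4$ are positive. If $\beta\le3/4$, then $\|A_T\|\ge cv_T$. If $\beta>3/4$, then $v_T=u_T$ and $\lambda\le2u_T/\sigma_T$. In either case $M_4\ge c\lambda$.

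Suppose next that $\eps_n>1$ and $\mu\ne0$. Then $\sigma_T\ge1/2$, and \eqref{uv} gives $v_T^2/\sigma_T^2\le CT^{-c}u_T/\sigma_T$. The first terms therefore dominate in both $M_3$ and $\lambda$, and $|M_3|\ge c\lambda$.

In both cases $\lambda$ is comparable to $\lambda_{2^n}(\eps_n)$, and
\[
\frac{e_T}{\sigma_T}\le\lambda\frac{e_T}{u_T}\le C\lambda\bigl(T^{-c}+\eps_n^2\,2^{-2n\beta}\bigr).
\]
By Proposition~\ref{lower} there are constants $c_1,c_2\in(0,1)$ such that, for large $n$,
\begin{equation}\label{window}
\Delta^*(T)\ge c_1\lambda_{2^n}(\eps_n)\qquad\text{for all }T\in\mathcal I_n,
\end{equation}
provided that $\eps_n\le c_22^{n\beta}$, $\lambda_{2^n}(\eps_n)\le c_2$, and either $\mu\ne0$ or $\eps_n\le1$.

\emph{Step 3: the choice of $\eps_n$.} Write $S=2^n$. Let $w_n=w(S,\delta_n)$ if $\mu\ne0$, and $w_n=\min\{1,w(S,\delta_n)\}$ if $\mu=0$. Set
\[
\nu=\min\{c_1/2,c_2\},\qquad\delta_0=\nu^2c_2,\qquad\eps_n=\nu w_n^\beta .
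\]
Let $\eps'=u_S/\delta_n+v_S/\sqrt{\delta_n}$. With $x=u_S/(\delta_n\eps')\in[0,1]$ we have
\[
\lambda_S(\eps')=\delta_n\bigl(x+(1-x)^2\bigr)\in[\tfrac34\delta_n,\delta_n].
\]
Since $\min\{1,\eps'\}\le w_n^\beta\le\eps'$, it follows that
\[
\frac{3\delta_n}{4\nu}\le\lambda_S(\eps_n)\le\nu^{-2}\max\{\delta_n,\,u_S+v_S^2\}.
\]
So the conditions for \eqref{window} hold for large $n$, and $\Delta^*>\delta_n$ on $\mathcal I_n$. This interval has length $(\eta\nu)^{1/\beta}w_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmC}]
Let $a_n=(u_{2^n}/\delta(2^n))^{1/\beta}$ for large $n$. By monotonicity of $\delta$, \eqref{test} is equivalent to $\sum a_n<\infty$.

Suppose the series converges. Apply Theorem~\ref{thmB}(a) with $S=2^n$ and the level $\delta(2^{n+1})$. By \eqref{uv},
\[
w\bigl(2^n,\delta(2^{n+1})\bigr)\le C\bigl(a_{n+1}+2^{-cn}a_{n+1}^{1/2}\bigr),
\]
which is summable. Hence $\{T:\Delta(T)>\delta(T)\}$ is covered by intervals of finite total length.

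Suppose the series diverges. Choose $j_n\ge1$ with $j_n\to\infty$ so slowly that the numbers $a'_n=\min\{1,a_n\}j_n^{-1/\beta}$ still have infinite sum. Apply Theorem~\ref{thmB}(b) with $\delta_n=\min\{\delta_0,j_n\delta(2^n)\}$. The indices with $j_n\delta(2^n)>\delta_0$ have $a'_n\le(u_{2^n}/\delta_0)^{1/\beta}$, so they contribute a finite amount to $\sum a'_n$. For each other large $n$ we obtain an interval in $[2^n,2^{n+1}]$ of length at least $ca'_n$ on which
\[
\Delta^*(T)>j_n\delta(2^n)\ge j_n\delta(T).
\]
The union of these intervals has infinite measure.
\end{proof}

\section{Limit laws at the exceptional horizons}

\begin{proof}[Proof of Theorem~\ref{thmD}(a)]
Write $G_T=\sigma_TN$ with a unit Gaussian $N$, which is arbitrary if $\sigma_T=0$. Let $r_T$ be the correlation of $N$ and $X_T$, and define $\theta_T\in(0,\pi/2]$ by $\cot\theta_T=\sigma_T/(\kappa v_T)$. We use Proposition~\ref{expand}, \eqref{eT}, Lemma~\ref{lemA}(c) and $u_T=o(v_T)$. They show that the left side of \eqref{limit} equals
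\[
N\cos\theta_T+(m_T+X_T)\frac{A'_T}{\kappa v_T}\sin\theta_T+o_{\Pro}(1).
\]
Here $A'_T/(\kappa v_T)$ is independent of $(N,X_T)$ and converges in law to $Z$. Hence \eqref{limit} holds along any sequence on which $(\theta_T,r_T)\to(\theta,r)$. Compactness gives the first assertion.

For the second, choose $(\vartheta_n,\varrho_n)\in[1/n,\pi/2)\times[-1,1]$, $n\ge1$, having every point of $[0,\pi/2]\times[-1,1]$ as a limit point. In \eqref{pinned} take $\xi_n=0$ for $n\le0$ and
\[
\xi_n=\kappa v_{t_n}\cot\vartheta_n\Bigl(\varrho_n\frac{X^B_{t_n}}{\|X^B_{t_n}\|}+\sqrt{1-\varrho_n^2}\,\zeta\Bigr),\qquad n\ge1 .
\]
The numbers $v_{t_n}\cot\vartheta_n\le nv_{t_n}$ are bounded and $\|X^B_{t_n}\|\ge\me^{-k}$, so Lemma~\ref{pin} applies. For this noise $G_{t_n}=\xi_n$. Therefore $\theta_{t_n}=\vartheta_n$ and $r_{t_n}=\varrho_n+o(1)$.
\end{proof}

\begin{proof}[Proof of formula \eqref{crit}]
By \eqref{upper} and $\Delta^*\le\Delta$, it is enough to show that $\Delta^*(T)\not\to0$ along any sequence on which $\sigma_T/v_T$ is bounded. Constants may now depend on this bound. The variables
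\[
F_T=(G_T+V_TA_T)/v_T\in\mathcal P_3
\]
are bounded in every $L^p$. Along a subsequence they converge in law to some $F$, and $\|F_T\|_p\to\|F\|_p$ for every $p$. By Proposition~\ref{expand} and \eqref{eT}, $kT(\muls-\mu)/v_T\law F$ as well.

We show that $\|F\|_p/\sqrt p\to\infty$ as $p\to\infty$, so that $F$ is neither constant nor Normal. This suffices, by the convergence of types theorem: two nondegenerate limits of one sequence under increasing affine normalizations are affine images of each other.

If $\beta\le3/4$, the preceding proof shows that $F$ has the law of a positive multiple of some $L_{\theta,r}$ with $\theta>0$. Since $Z_3$ is symmetric and independent of $(Z_1,Z_2)$,
\[
\|L_{\theta,r}\|_p\ge\sin\theta\,\|\mu+\sqrt\alpha Z_2\|_p\|Z_3\|_p\ge cp .
\]

If $\beta>3/4$, then $v_T=u_T$. Let $\xi$ be the increment $G_T-G_{T/(1+\eta_0)}$ divided by its norm. Let $\xi'=\pm X_T/\|X_T\|$, with the sign chosen so that $\E[\xi\xi']\ge0$. The unit Gaussian $N'=(\xi+\xi')/\|\xi+\xi'\|$ has correlation at least $1/2$ with both $\xi$ and $\xi'$. Lemmas~\ref{cov} and~\ref{lemA}(d) give $q(N')\ge cu_T$ and $|\E[X_TN']|\ge c$. By Lemma~\ref{lemA}(a),(b), $\E[F_T\mid N']$ is a cubic polynomial in $N'$ with bounded coefficients, and its leading coefficient is bounded away from zero. Hence
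\[
\|F_T\|_p\ge\|\E[F_T\mid N']\|_p\ge cp^{3/2}-Cp ,
\]
and the same bound holds for $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmD}(b)]
Take $\xi_n=0$ for all $n\in\mathbb Z$ in \eqref{pinned}. The scaling property follows from that of $B$ and from $t_{n+1}=2t_n$. Since $\sigma_{t_n}=0$, \eqref{crit} shows that no subsequence of $\Delta^*(t_n)$ tends to zero. If $\beta<3/4$, then $\theta_{t_n}=\pi/2$, and \eqref{limit} is the stated limit.
\end{proof}

\begin{remarkn}
The sample mean has no analogue of Theorem~\ref{thmC} when it is centered at $\mu$. Take the noise of the last proof and $\mu\ne0$. By \eqref{mean}, $kT(\hat\mu-\mu)$ is Gaussian with mean $-m_T$, and its variance is bounded for $|T-t_n|\le1$. So $\Pro(\hat\mu\le\mu)$ stays away from $1/2$ on a set of horizons of infinite measure.
\end{remarkn}

The LSE involves $\tau_T$, which depends on the unknown $k$. We finish with a version that uses only the path and the constants $\beta,C_\beta$. Let $\hat k=[Q_T/(TC_\beta\Gamma(2\beta-1))]^{-1/(2\beta)}$ be the moment estimator of $k$ from \cite{Pei,CC}, and put $\tilde\mu=\hat\mu+V_T/(T\hat k)$.

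\begin{proposition}\label{plug}
Theorems~\ref{thmA}--\ref{thmD} hold with $\tilde\mu$ in place of $\muls$ and $\kappa/(2\beta)$ in place of $\kappa$.
\end{proposition}

\begin{proof}
Let $y=Q_T/(\alpha T)-1\ge-1$. By \eqref{mean},
\[
kT(\tilde\mu-\mu)=G_T+V_T\bigl((1+y)^{1/(2\beta)}-1\bigr).
\]
The deterministic number $b_T=\tau_T/(k\alpha T)-1$ is $O(u_T)$. From $kQ_T=D_T+U_T$ we get $1+y=(1+b_T)(1+\Theta_T+U_T/\tau_T)$. So $y\in\mathcal P_2$, and \eqref{UA} gives $\|y-A_T-b_T\|\le Ce_T$ and $\|y^2\|\le Cv_T^2\le Ce_T$. For $y\ge-1$ we also have $|(1+y)^{1/(2\beta)}-1-y/(2\beta)|\le y^2$. Therefore
\[
kT(\tilde\mu-\mu)=G_T+\frac{V_TA_T}{2\beta}+\frac{b_TV_T}{2\beta}+\tilde{\mathcal R}_T ,
\]
where $|\tilde{\mathcal R}_T|\le|V_T(y-A_T-b_T)|+|V_Ty^2|$ has a majorant $P_T$ as in Proposition~\ref{expand}.

Lemma~\ref{lemA} remains true when $A_T$, $q$ and $\kappa$ are divided by $2\beta$. It remains to check the term $b_TV_T$ in the four places where \eqref{main} was used. This term has norm $O(u_T)$, and its conditional expectation given a unit Gaussian is affine. The bounds on $Y_\pm$ in the proof of \eqref{upper} are therefore unchanged. In Proposition~\ref{lower}, it adds nothing to $\E[g'(N)Y]$ because $g_1=g_2=0$, and it adds $O(u_Tv_T/\sigma_T^2)$ to $\E[g''(N)Y^2]$. In \eqref{limit} it is negligible, because $u_T=o(v_T)$ for $\beta\le3/4$. In the proof of \eqref{crit} for $\beta>3/4$, it changes only the coefficients of degree at most one in $\E[F_T\mid N']$, and by bounded amounts.
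\end{proof}

\end{document}
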